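\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{On passivity of discrete-time port-Hamiltonian (descriptor) systems:\\ a short proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

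\begin{document}
\maketitle

\begin{abstract}
For regular discrete-time descriptor systems of index at most one, Cherifi, Gernandt, Hinsen and Mehrmann related the scattering port-Hamiltonian property to passivity, to bounded realness and to the Kalman-Yakubovich-Popov (KYP) inequality of an associated standard system. We give a short, self-contained proof of these relations and of their impedance counterparts. The difficult step is to solve the KYP inequality for a behaviorally controllable system that is bounded or positive real. We do this by completing a square and applying the maximum modulus principle. The proof needs no spectral factorization, Parseval identity, optimization over input sequences or separation theorem.
\end{abstract}

\section{Introduction}
We consider linear discrete-time descriptor systems
\begin{equation}\label{dae}
Ex_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\quad k\geq0,
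\end{equation}
over $\K\in\{\dR,\dC\}$, where $E,A\in\K^{n\times n}$, $B,C^H\in\K^{n\times m}$, $D\in\K^{m\times m}$, and $E\ne0$ may be singular.

In \cite{CGHM}, Cherifi, Gernandt, Hinsen and Mehrmann defined scattering port-Hamiltonian (pH) systems of this form. Their main result is the implication chart \cite[Figure~1]{CGHM}. It states that for regular systems of index at most one
\[
\text{scattering pH}\ \Longrightarrow\ \text{KYP inequality solvable}\ \Longleftrightarrow\ \text{scattering passive}\ \Longrightarrow\ \text{bounded real},
\]
where the Kalman-Yakubovich-Popov (KYP) inequality is that of an associated standard system. The first arrow can be reversed under behavioral observability, and the last under behavioral controllability. Reversing the last arrow is the only deep step. It amounts to the nonstrict bounded real lemma (in the impedance case, the positive real lemma), which \cite{CGHM} quotes from \cite[Corollary~13.14]{HC}.

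There are three familiar routes to these lemmas. The oldest uses spectral factorization, directly or through the continuous-time lemma, see \cite{HA,Vai,XH}. A second, going back to Willems \cite{Wil}, passes to the time domain by Parseval's identity, optimizes over input sequences, and shows that the optimal value is a quadratic storage function, see \cite{BGH,Meg}. A third combines a separation theorem with a rank-one decomposition, see \cite{Ran} and, for a recent continuous-time version, \cite{VMR}. It gives a Hermitian solution, whose sign has to be determined separately.

Our argument stays with matrices of fixed size. Bounded realness says that $X=0$ satisfies the KYP inequality \emph{on the growing exponential solutions}. By the maximum principle, an increasing Riccati step preserves this weak form of the inequality. Under controllability the weak form also bounds $X$. Hence the Riccati iterates converge, and their limit satisfies the full inequality.

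The ingredients have a history. Riccati recursions were used for spectral factorization in \cite{AHD}. In \cite{Arl} an increasing iteration from $X=0$ is shown to converge to the least KYP solution, for systems that are already known to be passive. The work closest to our key lemma is Schur's algorithm \cite{Sch}, in which one divides out a zero and applies the maximum principle. It was applied to spectral factorization in \cite{GK} and linked to the Riccati recursion in \cite{CG}. Adding $\eps\|u\|^2$ to the supply rate is a standard regularization. What is new, to our knowledge, is the observation that the \emph{unregularized} weak inequality is an invariant of the \emph{regularized} recursion, and that this invariant suffices to prove existence.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:diss} treats passivity, and its Lemma~\ref{lem:step} and Proposition~\ref{prop:hard} contain the new argument. Section~\ref{sec:ph} turns to pH systems and collects the results in Theorem~\ref{thm:main}. The Cayley transformations studied in \cite[Sections~5 and~6]{CGHM} are not part of the chart, and we neither use nor discuss them.

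\section{Notation and preliminaries}\label{sec:pre}
For a Hermitian matrix $M$ we abbreviate $M[x]:=x^HMx$, and $M\geq0$ ($M>0$) means that $M$ is positive semidefinite (definite). For real symmetric $M$ it makes no difference whether this is tested on real or on complex vectors, so we use complex vectors throughout. The spectrum of $M$ is $\sigma(M)$. The transfer function $\Tc(z)=C(zE-A)^{-1}B+D$ is regarded as a rational matrix, with removable singularities filled in.

\subsection{Controllability and observability}
System \eqref{dae} is \emph{behaviorally controllable} or \emph{behaviorally observable} if, respectively,
\begin{itemize}
\item[(C1)] $\rk[\lambda E-A,\ B]=n$ for all $\lambda\in\dC$,
\item[(O1)] $\rk[\lambda E^H-A^H,\ C^H]=n$ for all $\lambda\in\dC$.
\end{itemize}

\subsection{Causality and the associated standard system}
We work under the standing assumption of \cite{CGHM}, where the index condition is also called complete causality.

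\begin{assumption}\label{ass}
The pair $(E,A)$ is regular and of index at most one, and $r:=\rk E\geq1$.
\end{assumption}

Equivalently, a singular value decomposition with unitary $U,V$ and $0<\Sigma\in\dR^{r\times r}$ gives
\[
UEV=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\quad
UAV=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
UB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad CV=\begin{bmatrix}C_1&C_2\end{bmatrix}
\]
with $A_{22}$ invertible. The \emph{associated standard system} of \cite{CGHM} is
\begin{equation}\label{std}
\xi_{k+1}=\Ac\xi_k+\Bc u_k,\quad y_k=\Cc\xi_k+\Dc u_k,
\end{equation}
where
\begin{align*}
\Ac&=\Sigma^{-1/2}(A_{11}-A_{12}A_{22}^{-1}A_{21})\Sigma^{-1/2},&\Bc&=\Sigma^{-1/2}(B_1-A_{12}A_{22}^{-1}B_2),\\
\Cc&=(C_1-C_2A_{22}^{-1}A_{21})\Sigma^{-1/2},&\Dc&=D-C_2A_{22}^{-1}B_2.
\end{align*}

\begin{lemma}\label{lem:red}
Under Assumption~\ref{ass} the following hold.
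\begin{itemize}
\item[\rm(a)] $\Tc(z)=\Cc(zI-\Ac)^{-1}\Bc+\Dc$.
\item[\rm(b)] There is an injective $J\in\K^{n\times r}$ such that the sequences $(Ex_k,u_k,y_k)$ given by the solutions of \eqref{dae} are exactly the sequences $(J\xi_k,u_k,y_k)$ given by the solutions of \eqref{std}.
\item[\rm(c)] If {\rm(C1)} holds, then $\ker\Bc^H$ contains no nonzero $\Ac^H$-invariant subspace. If {\rm(O1)} holds, then $\ker\Cc$ contains no nonzero $\Ac$-invariant subspace.
\end{itemize}
\end{lemma}
\begin{proof}
This is one block elimination, carried out in Appendix~\ref{app}.
\end{proof}

\section{Dissipative systems and their characterizations}\label{sec:diss}
From now on Assumption~\ref{ass} is in force. We treat the scattering and impedance supply rates
\[
s_{sca}(y,u)=\|u\|^2-\|y\|^2,\qquad s_{imp}(y,u)=2\re(u^Hy)
\]
together and write $s$ for either one. Both satisfy $s(y,0)\leq0$.

\begin{definition}
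System \eqref{dae} satisfies {\rm(Pa)} if there is $0\leq Z\in\K^{n\times n}$ such that
\[
Z[Ex_{k+1}]-Z[Ex_k]\leq s(y_k,u_k)
\]
for all solutions and all $k\geq0$.
\end{definition}

\subsection{Characterization via matrix inequalities}
For Hermitian $X\in\K^{r\times r}$ consider the Hermitian form
\[
W_X(\xi,u):=X[\xi]-X[\Ac\xi+\Bc u]+s(\Cc\xi+\Dc u,u).
\]
For $s_{sca}$ and $s_{imp}$ its matrix is, respectively,
\[
\begin{bmatrix}X-\Ac^HX\Ac-\Cc^H\Cc&-\Ac^HX\Bc-\Cc^H\Dc\\-\Bc^HX\Ac-\Dc^H\Cc&I-\Dc^H\Dc-\Bc^HX\Bc\end{bmatrix},\qquad
\begin{bmatrix}X-\Ac^HX\Ac&\Cc^H-\Ac^HX\Bc\\\Cc-\Bc^HX\Ac&\Dc+\Dc^H-\Bc^HX\Bc\end{bmatrix}.
\]
We call $X$ a \emph{KYP solution} if $X\geq0$ and $W_X\geq0$. Condition (KYP) means that a KYP solution exists.

\begin{proposition}\label{prop:pa}
Conditions {\rm(Pa)} and {\rm(KYP)} are equivalent.
\end{proposition}
\begin{proof}
Every pair $(\xi_0,u_0)$ starts a solution of \eqref{std}. By Lemma~\ref{lem:red}(b), the inequality in (Pa) therefore says exactly that $W_X\geq0$ for $X=J^HZJ$. Since $J$ has a left inverse, every $X\geq0$ is of this form with some $Z\geq0$.
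\end{proof}

\begin{remark}
One can also require, for some $Z\geq0$, the KYP inequality in the original coefficients,
\[
Z[Ex]-Z[Ax+Bu]+s(Cx+Du,u)\geq0\quad\text{for all }x,u.
\]
Evaluating it along solutions gives (Pa), which is \cite[Proposition~3.2]{CGHM}. The converse is false. With $E=\operatorname{diag}(1,0)$, $A=\operatorname{diag}(0,1)$, $B=-e_2$, $C=e_2^H$ and $D=0$ we have $y_k=u_k$, so (Pa) holds with $Z=0$. But the inequality fails at $(x,u)=(2e_2,-1)$ for every $Z\geq0$. The KYP condition in the chart must therefore refer to \eqref{std}, as it does in \cite[Corollaries~3.4, 3.9 and~4.3]{CGHM}.
\end{remark}

\subsection{Characterization via transfer functions}
\begin{definition}
System \eqref{dae} satisfies the frequency condition {\rm(Fr)} if $\Tc$ has no pole in $|z|>1$ and $s(\Tc(z)u,u)\geq0$ for all $|z|>1$ and $u\in\dC^m$. This is \emph{bounded realness} for $s_{sca}$ and \emph{positive realness} for $s_{imp}$.
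\end{definition}

Call $(\xi,u)$ a \emph{$z$-mode} if $\Ac\xi+\Bc u=z\xi$, that is, if $(z^k\xi,z^ku)$ solves \eqref{std}. Put
\[
\Omega:=\{z\in\dC:|z|>1\}\setminus\sigma(\Ac),\qquad G(z):=(zI-\Ac)^{-1}\Bc .
\]
For $z\in\Omega$ the $z$-modes are the pairs $(\xi,u)=(G(z)u,u)$, and on them
\begin{equation}\label{mode}
W_X(\xi,u)=s(\Tc(z)u,u)-(|z|^2-1)X[\xi].
\end{equation}
We call $X\geq0$ a \emph{weak solution} if $W_X\geq0$ on all $z$-modes with $z\in\Omega$. Every KYP solution is a weak solution, and (Fr) implies that $X=0$ is a weak solution.

\begin{proposition}\label{prop:easy}
Condition {\rm(KYP)} implies {\rm(Fr)}.
\end{proposition}
\begin{proof}
By \eqref{mode} we have $s(\Tc(z)u,u)\geq0$ on $\Omega$. By continuity it remains to exclude poles in $|z|>1$. For $s_{sca}$ this is clear, since $\|\Tc\|\leq1$ on $\Omega$. For $s_{imp}$ each function $u^H\Tc(z)u$ has nonnegative real part on $\Omega$. A scalar rational function takes values with negative real part arbitrarily close to any pole, as its leading Laurent term shows. So none of these functions has a pole in $|z|>1$, and by polarization neither has $\Tc$.
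\end{proof}

For the converse we improve the weak solution $X=0$ step by step.

\begin{lemma}\label{lem:step}
Let $X$ be a weak solution and $\eps>0$. Then there are matrices $R>0$, $K$ and $\Delta=\Delta^H$ over $\K$ with
\begin{equation}\label{square}
W_X(\xi,u)+\eps\|u\|^2=R[u-K\xi]-\Delta[\xi]\quad\text{for all }\xi,u.
\end{equation}
If $\Delta\geq0$, then $X+\Delta$ is a weak solution.
\end{lemma}
\begin{proof}
Letting $z\to\infty$ in $W_X(G(z)u,u)\geq0$ gives $W_X(0,u)\geq0$. So the matrix $\left[\begin{smallmatrix}H&S\\S^H&R\end{smallmatrix}\right]$ of the left side of \eqref{square} has $R\geq\eps I$. Completing the square gives \eqref{square} with $K=-R^{-1}S^H$ and $\Delta=SR^{-1}S^H-H$.

Suppose that $\Delta\geq0$. For $z$ in $\Omega':=\Omega\setminus\sigma(\Ac+\Bc K)$ we parametrize the $z$-modes by $v=u-K\xi\in\dC^m$, so that
\[
\xi(z)=(zI-\Ac-\Bc K)^{-1}\Bc v,\qquad u(z)=v+K\xi(z).
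\]
Fix $v$ and consider the rational vector function
\[
f(z):=\begin{bmatrix}z\,\Delta^{1/2}\xi(z)\\ \sqrt{\eps}\,u(z)\end{bmatrix},
\]
which is bounded at infinity because $\xi(z)=O(1/z)$. Since $X$ is a weak solution, \eqref{square} gives
\[
\|f(z)\|^2\leq|z|^2\bigl(\Delta[\xi(z)]+\eps\|u(z)\|^2\bigr)\leq|z|^2R[v],\qquad z\in\Omega'.
\]
As $\Omega'$ is dense in $|z|\geq1$, the function $f$ has no pole there, and $\|f\|^2\leq R[v]$ on the unit circle. The maximum modulus principle for $f(1/z)$ now gives $\|f(z)\|^2\leq R[v]$ for all $|z|\geq1$. By \eqref{mode} and \eqref{square},
\[
W_{X+\Delta}(\xi(z),u(z))=W_X(\xi(z),u(z))-(|z|^2-1)\Delta[\xi(z)]=R[v]-\|f(z)\|^2\geq0 .
\]
Thus $W_{X+\Delta}(G(z)u,u)\geq0$ for all $u$ and all $z\in\Omega'$, and by continuity for all $z\in\Omega$.
\end{proof}

\begin{proposition}\label{prop:hard}
Conditions {\rm(Fr)} and {\rm(C1)} imply {\rm(KYP)}. More precisely, under these conditions the recursion
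\begin{equation}\label{rec}
X_0=0,\qquad X_k[\xi]=\max_{u}\Bigl\{X_{k-1}[\Ac\xi+\Bc u]-s(\Cc\xi+\Dc u,u)-\tfrac1k\|u\|^2\Bigr\}
\end{equation}
defines matrices $X_k\in\K^{r\times r}$ that increase to a KYP solution.
\end{proposition}
\begin{proof}
We show by induction that the $X_k$ form a nondecreasing sequence of weak solutions. By (Fr), $X_0$ is a weak solution. Suppose that $X_0\leq\dots\leq X_{k-1}$ are weak solutions, and apply Lemma~\ref{lem:step} with $X=X_{k-1}$ and $\eps=1/k$. The expression in braces equals $(X_{k-1}+\Delta)[\xi]-R[u-K\xi]$, so the maximum exists and $X_k=X_{k-1}+\Delta$. Moreover $X_k\geq X_{k-1}$. For $k=1$ this follows by taking $u=0$, and for $k>1$ the expression in braces is at least the one that defines $X_{k-1}$. So $\Delta\geq0$, and $X_k$ is a weak solution.

By \eqref{mode}, the sequence $X_k[\xi]$ is therefore bounded for each $\xi=G(z)u$ with $z\in\Omega$. These vectors span $\dC^r$. Indeed, expanding $G$ at infinity shows that their orthogonal complement lies in $\{p:p^H\Ac^j\Bc=0\text{ for all }j\geq0\}$, which is zero by Lemma~\ref{lem:red}(c). Positive semidefinite forms that are bounded on a basis are bounded. Hence $X_k$ increases to a limit $X\geq0$. For fixed $\xi$ and $u$, letting $k\to\infty$ in \eqref{rec} gives
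\[
X[\xi]\geq X[\Ac\xi+\Bc u]-s(\Cc\xi+\Dc u,u),
\]
which is $W_X\geq0$.
\end{proof}

\begin{remark}
The limit is the least KYP solution: if $Y$ is any KYP solution, then $X_{k-1}\leq Y$ implies $X_k\leq Y$ by \eqref{rec}. It is the matrix that the storage function method \cite{Wil,BGH} obtains as the available storage. That method has to transfer (Fr) to finite trajectories, bound a supremum over inputs of all lengths, and show that the supremum is quadratic. Here a single use of the maximum principle gives the bound, and every iterate is quadratic by construction. Degenerate cases need no separate treatment. The term $\|u\|^2/k$ keeps $R$ invertible, even for lossless systems, and it disappears in the same limit that produces $X$. Poles of a positive real $\Tc$ on the unit circle are harmless, because only $f$ is evaluated there.
\end{remark}

\begin{example}[{\cite[Example~3.10]{CGHM}}]
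Condition (C1) cannot be omitted. Let $E=C=1$, $A=\frac12$ and $B=0$. Take $D=1$ for $s_{sca}$ and $D=0$ for $s_{imp}$. Then $\Tc=D$ satisfies (Fr). But $W_X$ contains the term $\mp2\re(\bar u\xi)$ and no term in $|u|^2$, so it is indefinite for every $X$.
\end{example}

\section{Port-Hamiltonian representation}\label{sec:ph}
For $X>0$ equip $\K^r\times\K^m$ with the norm $(X[\xi]+\|u\|^2)^{1/2}$, and let $\|\cdot\|_X$ be the induced operator norm.

\begin{definition}[{\cite[Definition~4.1]{CGHM}}]
System \eqref{dae} is \emph{scattering pH} if $\left\|\left[\begin{smallmatrix}\Ac&\Bc\\\Cc&\Dc\end{smallmatrix}\right]\right\|_X\leq1$ for some $X>0$.
\end{definition}

\begin{proposition}\label{prop:ph}
\begin{itemize}
\item[\rm(a)] System \eqref{dae} is scattering pH with weight $X$ if and only if $X$ is a positive definite KYP solution for $s_{sca}$.
\item[\rm(b)] If {\rm(O1)} holds, then every KYP solution, for either supply rate, is positive definite.
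\end{itemize}
\end{proposition}
\begin{proof}
(a) The norm bound says that $X[\Ac\xi+\Bc u]+\|\Cc\xi+\Dc u\|^2\leq X[\xi]+\|u\|^2$ for all $\xi,u$. This is $W_X\geq0$.

(b) Let $X\xi=0$. Then $0\leq W_X(\xi,0)=-X[\Ac\xi]+s(\Cc\xi,0)$. Both terms on the right are nonpositive, so both vanish. In particular $X\Ac\xi=0$, and for $s_{sca}$ also $\Cc\xi=0$. For $s_{imp}$ we get
\[
0\leq W_X(t\xi,\Cc\xi)=W_X(0,\Cc\xi)+2t\|\Cc\xi\|^2\quad\text{for all }t\in\dR,
\]
so again $\Cc\xi=0$. Thus $\ker X$ is an $\Ac$-invariant subspace of $\ker\Cc$, and it is zero by Lemma~\ref{lem:red}(c).
\end{proof}

\begin{example}[{\cite[Example~4.5]{CGHM}}]
Condition (O1) cannot be omitted. For $(E,A,B,C,D)=(1,\frac12,\frac12,0,1)$ and $s_{sca}$ we have $W_0=0$ and $W_X(0,1)=-X/4$. So $X=0$ is the only KYP solution, and the system is passive but not scattering pH.
\end{example}

We can now assemble the chart of \cite{CGHM}, together with its impedance counterpart.

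\begin{theorem}\label{thm:main}
Let \eqref{dae} satisfy Assumption~\ref{ass}. For each of the supply rates $s_{sca}$ and $s_{imp}$:
\begin{itemize}
\item[\rm(i)] {\rm(Pa)} and {\rm(KYP)} are equivalent, and they imply {\rm(Fr)}.
\item[\rm(ii)] If {\rm(C1)} holds, then {\rm(Fr)} implies {\rm(KYP)}.
\item[\rm(iii)] If {\rm(O1)} holds, then every KYP solution is positive definite.
\end{itemize}
Moreover, the system is scattering pH if and only if it has a positive definite KYP solution for $s_{sca}$. In particular, for $s_{sca}$ all implications in Figure~\ref{fig} hold, and under {\rm(C1)} and {\rm(O1)} its four properties are equivalent.
\end{theorem}
\begin{proof}
Part (i) is Propositions~\ref{prop:pa} and~\ref{prop:easy}, and part (ii) is Proposition~\ref{prop:hard}. The rest follows from Proposition~\ref{prop:ph}.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{ccc}
\boxed{\text{scattering pH}}&\overset{\text{(C1) and (O1)}}{\Longleftarrow}&\boxed{\text{bounded real}}\\[2ex]
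\Big\Downarrow\quad\Big\Uparrow{\scriptstyle\text{(O1)}}&&{\scriptstyle\text{(C1)}}\Big\Downarrow\quad\Big\Uparrow\\[2ex]
\boxed{\text{(KYP)}}&\Longleftrightarrow&\boxed{\text{(Pa)}}
\end{array}
\]
\caption{The scattering case of Theorem~\ref{thm:main}. Unlabeled arrows need only Assumption~\ref{ass}.}\label{fig}
\end{figure}

\section{Conclusion}
For regular descriptor systems of index at most one, we have proved the relations of \cite{CGHM} between the pH property, passivity, the KYP inequality and bounded or positive realness without appealing to any version of the KYP lemma. The identity \eqref{mode} does three jobs. It derives the frequency condition from a KYP solution, it supplies the invariant of the recursion \eqref{rec}, and under (C1) it bounds the iterates.

\section*{Glossary}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Here&Meaning&In \cite{CGHM}\\\hline
(Pa)&passive with quadratic storage function&(d-sPa), (d-iPa)\\
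(KYP)&KYP inequality for \eqref{std} has a solution $X\geq0$&(d-sKYP), (d-iKYP)\\
(Fr)&bounded real, positive real&(d-BR), (d-PR)\\
scattering pH&contractive system matrix for a weight $X>0$&(d-spH)\\\hline
\end{tabular}
\end{center}

\appendix
\section{Proof of Lemma~\ref{lem:red}}\label{app}
The invertible matrices
\[
P=\begin{bmatrix}\Sigma^{-1/2}&-\Sigma^{-1/2}A_{12}A_{22}^{-1}\\0&A_{22}^{-1}\end{bmatrix}U,\qquad
Q=V\begin{bmatrix}\Sigma^{-1/2}&0\\-A_{22}^{-1}A_{21}\Sigma^{-1/2}&I\end{bmatrix}
\]
satisfy
\[
P(zE-A)Q=\begin{bmatrix}zI-\Ac&0\\0&-I\end{bmatrix},\qquad
PB=\begin{bmatrix}\Bc\\A_{22}^{-1}B_2\end{bmatrix},\qquad CQ=\begin{bmatrix}\Cc&C_2\end{bmatrix}.
\]
This gives (a). In the coordinates $x_k=Q\left[\begin{smallmatrix}\xi_k\\\eta_k\end{smallmatrix}\right]$, system \eqref{dae} becomes \eqref{std} together with $\eta_k=-A_{22}^{-1}B_2u_k$. Also $Ex_k=P^{-1}\left[\begin{smallmatrix}\xi_k\\0\end{smallmatrix}\right]$. So (b) holds with $J=P^{-1}\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$.

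The same identities turn (C1) into $\rk[\lambda I-\Ac,\ \Bc]=r$ and (O1) into $\rk[\lambda I-\Ac^H,\ \Cc^H]=r$, for all $\lambda\in\dC$. The first excludes eigenvectors of $\Ac^H$ in $\ker\Bc^H$, and the second excludes eigenvectors of $\Ac$ in $\ker\Cc$. Every nonzero invariant subspace of $\dC^r$ contains an eigenvector, so (c) follows. \qed

\end{document}
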